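\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{The Density of Natural Properties with Advice,\\ Relative to a Random Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Hugel2010} showed that a natural property cannot be useful against an advice class that has more advice and far more time and space than the property. We ask how dense a useful property can be when it has more advice and more time than the class.

Consider a random list of $M$ words, and a test with $A$ bits of advice and $T$ queries to the list that must reject every word of the list. We prove that a deterministic or probabilistic test accepts only a fraction $O(A/M+(AT/M)^{2})$ of all words. The usual arguments give $O(AT/M)$. For quantum tests with classical advice, our bound holds with $T^{2}$ in place of $T$. There are two sharp consequences:
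\begin{enumerate}
\item If $AT^{2}=o(M)$ and $\log M=o(A)$, and the words have length $\log M+\omega(1)$, the best deterministic density is $(\ln2+o(1))A/M$. It is reached without any query.
\item Relative to a random oracle, a property with advice $a$ and time $T$ can have partial density $\delta$ and be useful against linear time with advice $f$ iff $\liminf\delta2^{f}/a=0$. This assumes $n\le f\le2^{n}-\omega(1)$, $a\ge2f$ and $aT^{2}=O(2^{f})$.
\end{enumerate}
Examples show that queries do help nondeterministic tests, and that they help deterministic tests once $AT$ exceeds $M$ by a polylogarithmic factor.
\end{abstract}

\section{Introduction}

A natural property in the sense of \citet{Razborov1997} is a large and easily decided set of truth tables. It is useful against a class if it eventually avoids the truth tables of each language in the class. Under a pseudorandomness assumption no such property is useful against $P/\mathrm{poly}$. \citet{Chow2011} showed that useful properties reappear when largeness is weakened enough. So one may ask which densities are possible with given resources.

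\citet{Hugel2010} studied this question with advice on both sides. Using the immunity of the complements of Kolmogorov-Loveland sets, he proved (his Theorem 8) that no property with advice $f-\omega(1)$ is useful against a class with advice $f$. His hypotheses give the class enough time and space to search exhaustively for a word having the property. The theorem says nothing about a property that has more advice than the class, or more time.

Both resources are plausibly helpful. A machine with $f$ bits of advice produces, at each length, a list of about $M=2^{f}$ truth tables. A property with $A\gg f$ bits of advice can store a map of a small region that the list does not fill, and this gives density about $A/M$. A property with time to evaluate the whole list has density close to $1$. What is gained by evaluating $T$ well-chosen entries?

For neighbouring problems, advice and queries multiply. The chains of \citet{Hellman1980} let a test recognize a fraction about $AT/M$ of the entries of a random list, when $AT^{2}\le M$, without ever accepting a word outside the list. Here and in the rest of this paragraph we ignore logarithmic factors. The matching bound comes from the compression and presampling methods \citep{Yao1990,Gennaro2000,De2010,Dodis2017,Coretti2018}. For distinguishing an entry from a random word, \citet{Gravin2021} bound the advantage by $\sqrt{A/M}+AT/M$. A useful property has the opposite task to Hellman's: it must recognize words \emph{outside} the list, without ever accepting an entry. Compression bounds its density by $O(AT/M)$ as well (see Remark \ref{rem:old}), and we know of no better bound in the literature. When $T=0$ the problem is that of approximate membership, and the answer $(\ln2)A/M$ goes back to \citet{Carter1978}.

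We show that the two tasks behave differently. For a useful property the term $AT/M$ can be squared, so that on a random list the density is
\[
O\left(\frac{A}{M}+\left(\frac{AT}{M}\right)^{2}\right).
\]
This improves on $O(AT/M)$ whenever $T\to\infty$ and $AT=o(M)$. It has the following consequences.
\begin{enumerate}
\item Fewer than $\sqrt{M/A}$ classical queries change the density by at most a constant factor. For deterministic tests, $o(\sqrt{M/A})$ queries do not even change the constant $\ln2$ (Propositions \ref{prop:general} and \ref{prop:constant}). The matching examples need $A$ large compared with $\log M$, and words somewhat longer than $\log M$.
\item Relative to a random oracle, Hugel's conclusion holds for properties with advice up to $O(\delta2^{f})$, where $\delta$ is the density. It holds even if the class runs in linear time and the property in time $O(\sqrt{2^{f}/a})$, where $a$ is the property's advice. For $a\ge2f$ and $n\le f\le2^{n}-\omega(1)$, this bound on the advice is exact (Theorem \ref{thm:threshold}).
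\end{enumerate}
An oracle or a hardness assumption is hard to avoid in the second item. If $P=NP$, the words that are incompressible in a given polynomial time form a dense polynomial-time property.

The proof writes some accepted words into the list and then tries to find them again. This is not immediate, because the modification may cause many old entries to be accepted too. However, an old entry can only become accepted by reading a new one, whereas a new entry rarely reads any accepted entry. Modifying a structure and counting the ways back is the principle of the compression method cited above. Our count of the ways back is a branching argument, similar in spirit to the coding lemma of \citet{Paturi1999}. The additional ingredient is to apply the test to the entries that it reads.

\section{Connection between Lists and Natural Properties}

\subsection{Framework}

\paragraph{Advice Classes.}

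We keep the conventions of \citet{Hugel2010}. Let $\Sigma=\{0,1\}$ and $\langle w,x\rangle=1^{|w|}0wx$. Logarithms are to base $2$. A language $L$ is in $\mathcal{C}/f$ if there are $L'\in\mathcal{C}$ and words $w_{n}$ with $|w_{n}|\le f(n)$ such that $x\in L\iff\langle w_{|x|},x\rangle\in L'$. Time and space are measured up to constant factors in terms of $u=|\langle w,x\rangle|$. The class of recursive languages is $REC$. Oracle queries are written on a write-only tape that does not count as space.

\paragraph{Natural Properties.}

The characteristic word $L_{n}\in\Sigma^{2^{n}}$ is the truth table of $L$ at length $n$. A \emph{property} is a set $\Xi\subseteq\bigcup_{n}\Sigma^{2^{n}}$. Its \emph{density} at $n$ is the fraction of $\Sigma^{2^{n}}$ that it contains. It is \emph{useful} against $\mathcal{D}$ if each $L\in\mathcal{D}$ has $L_{n}\in\Xi$ for only finitely many $n$. It is \emph{$\mathcal{C}$-natural for partial density $\delta$} if it has an infinite subset in $\mathcal{C}$ whose density is at least $\delta(n)$ for infinitely many $n$. Subsets of useful properties are useful, so we work directly with that subset. We index the advice $a(n)$ of a property by $n$, although its input has length $2^{n}$.

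\paragraph{Lists and Tests.}

Let $\Omega=\Sigma^{N}$ and let $M$ be a power of two. A \emph{list} is an element $G=(G_{1},\dots,G_{M})$ of $\Omega^{M}$, and the indices $j\in[M]$ are its \emph{rows}. A query to row $j$ returns $G_{j}$. A \emph{test} assigns to each word $y\in\Omega$ and each list $G$ an acceptance probability $p(y,G)$. It is \emph{sound} on $G$ if $p(G_{j},G)\le1/3$ for all $j$. Its \emph{density} on $G$ is $|Y(G)|/|\Omega|$, where
\[
Y(G)=\{y:p(y,G)\ge2/3\}.
\]
A \emph{test with $A$ bits of advice} is a family of tests indexed by the words of length at most $A$. It \emph{achieves} density $\delta$ on $G$ if some member is sound on $G$ and has density at least $\delta$ there. Thus the advice may depend arbitrarily on $G$.

\paragraph{Cost of a Test.}

A test has \emph{cost} $K\ge1$ if for all $y$ and $G$ there is a non-negative measure $\pi_{y,G}$ on $[M]$, of total mass at most $K$, such that
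\begin{equation}
\left(p(y,G)-p(y,G')\right)^{2}\le\pi_{y,G}(J)\quad\text{whenever $G'$ agrees with $G$ outside $J$.}\label{eq:cost}
\end{equation}
This is a variant of the randomized certificate complexity of \citet{Aaronson2008}.

A deterministic or probabilistic algorithm with $T\ge1$ adaptive queries has cost $T$: take for $\pi_{y,G}(j)$ the probability that row $j$ is queried.

A quantum algorithm with $T\ge1$ queries has cost $4T^{2}$, by the hybrid argument of \citet{Bennett1997}. Indeed, let $q_{i}(j)$ be the squared amplitude on row $j$ in the $i$-th query of the run on $(y,G)$. That argument shows that the final states for $G$ and $G'$ are at Euclidean distance at most $2\sum_{i}\sqrt{q_{i}(J)}$. This distance bounds $|p(y,G)-p(y,G')|$. By the Cauchy-Schwarz inequality we may take $\pi_{y,G}=4T\sum_{i}q_{i}$.

\subsection{From Oracles to Lists}

Fix an advice bound $f$, an oracle $\mathcal{O}$ and an integer $c$. Let $G^{c,n}$ be the list whose $2^{f(n)+c}$ rows are indexed by the pairs $(e,w)\in\Sigma^{c}\times\Sigma^{f(n)}$. Row $(e,w)$ holds the truth table of the function $x\mapsto\mathcal{O}(\langle e,\langle w,x\rangle\rangle)$ on $\Sigma^{n}$. If $\mathcal{O}$ is random, then $G^{c,n}$ is uniformly distributed and independent of the remaining bits of $\mathcal{O}$.

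\begin{lem}
\label{lem:connection}If $\Xi$ is useful against $DTISP^{\mathcal{O}}(u,\log u)/f$, then for each $c$ and all large $n$, no entry of $G^{c,n}$ belongs to $\Xi$.
\end{lem}

\begin{proof}
Otherwise there is a single $e\in\Sigma^{c}$ such that, for infinitely many $n$, the entry in some row $(e,w_{n})$ belongs to $\Xi$. Choose $w_{n}\in\Sigma^{f(n)}$ arbitrarily for the other $n$. The machine that on input $z$ answers $\mathcal{O}(\langle e,z\rangle)$ runs in linear time and constant space. With advice $w_{n}$ it decides a language $L$ such that $L_{n}\in\Xi$ infinitely often, a contradiction.
\end{proof}

\subsection{Planting Lemma}

\begin{lem}
\label{lem:planting}Fix a test, an integer $\ell\ge1$ and a real $\delta>0$. Let $P$ be the probability that, on a uniformly random list, the test is sound and has density at least $\delta$.
\begin{enumerate}
\item If the test is deterministic with $T$ queries and $\ell(T^{2}+T+1)\le M$, then
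\[
P\le\delta^{-\ell}\binom{M-\ell(T^{2}+T)}{\ell}^{-1}.
\]
\item If the test has cost $K$ and $\delta\ge2^{20}\left(\ell/M+(\ell K/M)^{2}\right)$, then $P\le2^{-\ell}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal{S}$ be the set of lists on which the test is sound and has density at least $\delta$, so that $P=|\mathcal{S}|/|\Omega|^{M}$.

\medskip\noindent\emph{Part 1.}
Choose $G\in\mathcal{S}$ and $y_{1},\dots,y_{\ell}\in Y(G)$. Let $B_{1}$ be the set of rows queried on the inputs $(y_{i},G)$. Let $B_{2}$ be the set of rows queried on the inputs $(G_{k},G)$ with $k\in B_{1}$. Then $|B_{1}\cup B_{2}|\le\ell(T+T^{2})$. Choose a set $J=\{j_{1}<\dots<j_{\ell}\}$ disjoint from $B_{1}\cup B_{2}$. Let $G'$ be obtained from $G$ by writing $y_{i}$ in row $j_{i}$ for each $i$.

Call row $k$ \emph{accepted} if the test accepts $(G'_{k},G')$. Call it a \emph{sink} if moreover this run queries no accepted row. We claim that $J$ is the set of sinks.
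\begin{itemize}
\item The run on $(y_{i},G)$ avoids $J$, so it is also the run on $(y_{i},G')$. Hence $j_{i}$ is accepted, and its run queries only rows $k\in B_{1}$. For such a $k$ we have $G'_{k}=G_{k}$. The run on $(G_{k},G)$ rejects by soundness and avoids $J$, so $k$ is not accepted. Thus $j_{i}$ is a sink.
\item Let $k\notin J$ be accepted. The test rejects $(G_{k},G)$ and accepts $(G_{k},G')$, so the latter run queries a row of $J$. That row is accepted, so $k$ is not a sink.
\end{itemize}
Therefore $G'$ determines $J$ and the $y_{i}$. Together with the $\ell$ overwritten words it determines $G$. This gives
\[
|\mathcal{S}|\,(\delta|\Omega|)^{\ell}\binom{M-\ell(T^{2}+T)}{\ell}\le|\Omega|^{M+\ell},
\]
which is the first bound.

\medskip\noindent\emph{Part 2.}
Now $G'$ need not determine $J$, but it will leave few candidates. We may assume $\delta\le1$, which implies $\ell K/M\le2^{-10}$. Put
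\[
\eta=\frac{1}{36},\qquad d=\frac{16\ell K^{2}}{\eta M},\qquad W_{G}(J)=\{k\in[M]:\pi_{G_{k},G}(J)\ge\eta\}.
\]
The set $W_{G}(J)$ contains the rows whose own test may be noticeably affected by a change in $J$. It is increasing in $J$.

\medskip\noindent\emph{There are many good plantings.}
Fix $G\in\mathcal{S}$. Consider a finite sequence of pairs $(j_{i},y_{i})\in[M]\times Y(G)$, and let $J$ be the set of the $j_{i}$. Call the index $i$ \emph{good} if
\begin{itemize}
\item[(a)] $j_{i}\neq j_{i'}$ for all $i'\neq i$;
\item[(b)] $\pi_{y_{i},G}(J)\le\eta$;
\item[(c)] $\pi_{y_{i},G}(W_{G}(J))\le d$.
\end{itemize}
A good index stays good when other pairs are deleted from the sequence.

Draw $2\ell$ pairs uniformly and independently. Then $J$ is independent of the $y_{i}$, and contains any given row with probability at most $2\ell/M$. So (a) fails with probability at most $2\ell/M$. By Markov's inequality, (b) fails with probability at most $2\ell K/(\eta M)$. These two bounds add up to at most $74\ell K/M<1/8$.

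In the same way, any given row lies in $W_{G}(J)$ with probability at most $2\ell K/(\eta M)$. So the expectation of $\pi_{y_{i},G}(W_{G}(J))$ is at most $d/8$, and (c) fails with probability at most $1/8$.

The expected number of bad indices is thus at most $\ell/2$. With probability at least $1/2$, at least $\ell$ indices are good. Let $\rho$ be the probability that all indices are good in a random sequence of only $\ell$ pairs. A union bound over subsequences gives $1/2\le\binom{2\ell}{\ell}\rho$, and hence $\rho\ge4^{-\ell}$.

A \emph{good planting} is a list $G\in\mathcal{S}$ together with a sequence of $\ell$ pairs in which all indices are good. We have shown that there are at least
\begin{equation}
|\mathcal{S}|\,(\delta|\Omega|M/4)^{\ell}\label{eq:many}
\end{equation}
good plantings. The \emph{outcome} of a good planting is $(G',J)$, where $G'$ is obtained by writing $y_{i}$ in row $j_{i}$ for each $i$. An outcome comes from at most $\ell!\,|\Omega|^{\ell}$ good plantings, since only the order of $J$ and the overwritten words remain to be specified.

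\medskip\noindent\emph{Two plantings that give the same list.}
Suppose that good plantings in $G$ and in $G^{*}$ have outcomes $(G',J)$ and $(G',J^{*})$. We claim:
\begin{itemize}
\item[(i)] $J^{*}\setminus J\subseteq W_{G}(J)$;
\item[(ii)] if $j\in J\setminus J^{*}$ and $y=G'_{j}$, then $\pi_{y,G}(J^{*}\setminus J)\ge\eta$.
\end{itemize}
For (i), let $k\in J^{*}\setminus J$ and $x=G'_{k}=G_{k}$. The word $x$ was planted in $G^{*}$, so $p(x,G^{*})\ge2/3$. Condition (b) for that planting and \eqref{eq:cost} give $p(x,G')\ge1/2$. Soundness on $G$ gives $p(x,G)\le1/3$. By \eqref{eq:cost}, $\pi_{x,G}(J)\ge1/36$, so $k\in W_{G}(J)$.

For (ii), we have $p(y,G)\ge2/3$. Since $G_{j}^{*}=y$, soundness on $G^{*}$ gives $p(y,G^{*})\le1/3$. The lists $G$ and $G^{*}$ agree outside $J\cup J^{*}$, so $\pi_{y,G}(J\cup J^{*})\ge1/9=4\eta$. Subtracting (b) proves the claim.

\medskip\noindent\emph{Each list leaves few candidates.}
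Fix $G'$, and let $\mathcal{J}$ be the family of the sets $J$ such that $(G',J)$ is an outcome. We describe a random process that grows a set $I$, starting from $I=\emptyset$.

While $|I|<\ell$, select by a fixed rule a member $J\supseteq I$ of $\mathcal{J}$, a good planting with outcome $(G',J)$, and a row $j\in J\setminus I$. Abort if there is no such $J$. Let $G$ be the original list of the selected planting, and let $y=G'_{j}$. Then add one row to $I$ as follows:
\begin{itemize}
\item the row $j$, with probability $\eta/(\eta+d)$;
\item each row $k\in W_{G}(J)\setminus J$, with probability $\pi_{y,G}(k)/(\eta+d)$.
\end{itemize}
By (c) these probabilities sum to at most $1$. With the remaining probability, abort.

Let $J^{*}\in\mathcal{J}$ and suppose $I\subsetneq J^{*}$. The next step adds a row of $J^{*}\setminus I$ with probability at least $\eta/(\eta+d)$. This is clear if $j\in J^{*}$. Otherwise it follows from (i) and (ii), because $I\subseteq J$. So the process ends with $I=J^{*}$ with probability at least $(1+d/\eta)^{-\ell}$. These events are disjoint for different $J^{*}$, hence $|\mathcal{J}|\le(1+d/\eta)^{\ell}$.

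The number of good plantings is therefore at most $|\Omega|^{M}(1+d/\eta)^{\ell}\,\ell!\,|\Omega|^{\ell}$. Comparing with \eqref{eq:many} and using $\ell!\le\ell^{\ell}$, we get
\[
P\le\left(\frac{4\ell(1+d/\eta)}{\delta M}\right)^{\ell}=\left(\frac{4\ell/M+82944\,(\ell K/M)^{2}}{\delta}\right)^{\ell}\le2^{-\ell}.\qedhere
\]
\end{proof}

\begin{rem}
\label{rem:old}Replace $W_{G}(J)$ by $[M]$ and $d$ by $K$ in Part 2. Then (c) and (i) are trivial, and what remains is an ordinary compression argument. It gives $P\le2^{-\ell}$ for $\delta\ge2^{10}\ell K/M$. This version uses \eqref{eq:cost} only for $y\in Y(G)$. So it also applies, with $K=T$, to nondeterministic tests that make $T$ queries on each path: give weight $1$ to the rows queried on one accepting path.
\end{rem}

\section{Transfer of Bounds}

We first add advice to the Planting Lemma and compare the result with examples. We then carry both the bound and the simplest example over to advice classes.

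\subsection{Density of Tests with Advice}

\subsubsection{When Only Advice Matters.}

\begin{prop}
\label{prop:general}Consider a test with $A\ge1$ bits of advice whose members have cost $K$. On a uniformly random list, it achieves density
\[
2^{24}\left(\frac{A}{M}+\left(\frac{AK}{M}\right)^{2}\right)
\]
with probability at most $2^{-2A}$. One may take $K=T$ for $T\ge1$ classical queries, and $K=4T^{2}$ for $T\ge1$ quantum queries.
\end{prop}

\begin{proof}
Apply Part 2 of Lemma \ref{lem:planting} with $\ell=4A$ to each of the fewer than $2^{A+1}$ members.
\end{proof}

For deterministic tests we can identify the leading constant. The second item below is a variant of the random covering construction of \citet{Carter1978}, included to show that the first is exact.

\begin{prop}
\label{prop:constant}Fix $0<\varepsilon<1$. Let $A\to\infty$, $T\ge1$ and $AT^{2}=o(M)$.
\begin{enumerate}
\item A deterministic test with $A$ bits of advice and $T$ queries achieves density $(1+\varepsilon)(\ln2)A/M$ on only a fraction $o(1)$ of the lists.
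\item If also $\log M=o(A)$ and $N-\log M\to\infty$, then some deterministic test with $A$ bits of advice and no query eventually achieves density $(1-\varepsilon)(\ln2)A/M$ on every list.
\end{enumerate}
\end{prop}

\begin{proof}
1. Apply Part 1 of Lemma \ref{lem:planting} with $\delta=(1+\varepsilon)(\ln2)A/M$ and $\ell=\lfloor\delta M\rfloor$. Since $\ell(T^{2}+T+1)=o(M)$,
\[
P\le\frac{\ell!}{\left((1-o(1))\delta M\right)^{\ell}}=e^{-(1-o(1))\ell}=2^{-(1+\varepsilon-o(1))A}.
\]
Now sum over the advice words.

2. We use small constants $\alpha,q>0$, with $1/\alpha$ a power of two, and a large integer constant $B$.

First we find a sequence $Z_{1},Z_{2},\dots$ of subsets of $[B]$ with the following feature. For each $S\subseteq[B]$ there is an index $i\le\lceil2B(1-q)^{-|S|}\rceil$ such that $Z_{i}\cap S=\emptyset$ and $|Z_{i}|\ge\lfloor q(B-|S|)\rfloor$. To obtain it, put each element in each $Z_{i}$ independently with probability $q$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So a given $Z_{i}$ suits $S$ with probability at least $(1-q)^{|S|}/2$. The sequence therefore fails with probability at most $2^{B}e^{-B}<1$.

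Call the first $\log(M/\alpha)$ bits of a word its \emph{cell}. A cell is \emph{occupied} if it is the cell of an entry of the list. Let $R$ be the largest multiple of $B$ with
\[
\alpha R\log\frac{1}{1-q}\le(1-\varepsilon/2)A.
\]
Eventually $R\le M/\alpha$. By averaging, some cyclic interval of $R$ cells has at most $\alpha R$ occupied cells. Cut it into blocks of $B$ cells.

The advice gives the start of this interval. For each block, with set $S$ of occupied cells, it also gives $|S|$ and an index $i$ as above. The test accepts the words whose cell lies in the chosen set $Z_{i}$ of its block, so it is sound. The advice has length at most
\[
\log(M/\alpha)+\alpha R\log\frac{1}{1-q}+O\left(\frac{R\log B}{B}\right).
\]
This is eventually at most $A$, if $B$ is large in terms of $\alpha$, $q$ and $\varepsilon$. At least $(q(1-\alpha)-1/B)R$ cells are accepted, so the density is at least
\[
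(1-\varepsilon/2-o(1))\,\frac{q(1-\alpha)-1/B}{\log\frac{1}{1-q}}\cdot\frac{A}{M}.
\]
The middle factor is as close to $\ln2$ as we wish when $\alpha$ and $q$ are small and $B$ is then large.
\end{proof}

\subsubsection{When Queries Help.}

The next two examples mark limits on any extension of Proposition \ref{prop:general}. The first concerns nondeterministic properties, as considered by \citet{Rudich1997}, and uses the census technique of \citet{Mahaney1982}.

The second uses the theorem of \citet{Fiat1999} in the following form. For $1\le\lambda\le R$ there is an algorithm that, for every $h:[R]\to[R]$, finds a preimage of every point in the range of $h$. It uses $(R/\lambda)\log^{O(1)}R$ bits of advice depending on $h$, and $\lambda^{3}\log^{O(1)}R$ evaluations of $h$. We take it to be deterministic, by repeating their construction $O(\log R)$ times and storing a successful outcome in the advice.

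\begin{prop}
\label{prop:examples}Let $M=2^{m}$ with $m\ge2$, and let $N>m$.
\begin{enumerate}
\item Let $b,T\ge1$ be integers with $bT\le2M$. Some nondeterministic test with $m+1+b\lceil\log(T+1)\rceil$ bits of advice and $T$ queries achieves density $bT/(4M)$ on every list.
\item Let $\lambda\le D\le M$ be powers of two. Some deterministic test with $(D/\lambda)m^{O(1)}$ bits of advice and $\lambda^{4}(M/D)m^{O(1)}$ queries achieves density $D/(2M)$ on every list.
\end{enumerate}
\end{prop}

\begin{proof}
Here the cell of a word consists of its first $m+1$ bits.

1. Some cyclic interval of $bT$ cells is at most half occupied. Cut it into $b$ blocks of $T$ cells. The advice gives the start of the interval and the number of occupied cells in each block. The test rejects words outside the interval. If $y$ falls in a block with $k$ occupied cells, the test guesses $k$ rows. It accepts if their entries lie in $k$ distinct cells of that block, all different from the cell of $y$. So it accepts exactly the words in the unoccupied cells of the interval.

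2. Some interval $I$ of $2D$ cells receives the entries of at most $D$ rows. Call these rows \emph{relevant}. Cut $[M]$ after every $\lambda$-th relevant row and after every multiple of $\lambda M/D$. This gives at most $2D/\lambda$ segments, each with at most $\lambda M/D$ rows and at most $\lambda$ relevant rows.

For a segment $s$ and $i\le\lambda$, let $h(s,i)$ be the cell of the entry in the $i$-th relevant row of $s$, or a dummy value if there is no such row. After padding with dummy values, $h$ is a function from $[4D]$ to $[4D]$. Given $I$ and the cuts, it can be evaluated with $\lambda M/D$ queries. The advice consists of $I$, the cuts, and the Fiat-Naor advice for $h$. The test accepts $y$ iff its cell lies in $I$ and has no preimage under $h$. Any preimage proposed by the algorithm is checked by one more evaluation. Exactly the unoccupied cells of $I$ are accepted, and there are at least $D$ of them.
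\end{proof}

By the first item and Remark \ref{rem:old}, the nondeterministic density is $AT/M$ up to a factor $O(\log(T+1))$, when $A\ge4m$ and $AT\le M$. In the second item, take for $\lambda$ a sufficiently large fixed power of $m$, rounded to a power of two. Then $AT\le Mm^{O(1)}$, while the density exceeds $A/M$ by any prescribed power of $m$.

\subsection{Density of Natural Properties}

\subsubsection{Properties That Exist.}

The following elementary construction is a bitmap version of the counting argument of \citet[Theorem 4]{Chow2011}. Taking the empty oracle gives an unrelativized statement.

\begin{thm}
\label{thm:exist}Suppose that $a(n)-f(n)\to\infty$, that $2^{n}-f(n)\to\infty$, that $\delta(n)\le1/2$, and that $\delta(n)2^{f(n)}=o(a(n)-f(n))$. For every oracle $\mathcal{O}$ there is a property in $DTIME(u)/a$ that is useful against $REC^{\mathcal{O}}/f$ and that, at all large $n$, is non-empty with density at least $\delta(n)$.
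\end{thm}

\begin{proof}
Put $b=a-f$. Choose an integer function $g\to\infty$ growing so slowly that, for large $n$,
\[
m:=f+g\le2^{n},\qquad g+1\le b/2,\qquad2^{m+4}\delta\le b.
\]
Fix an enumeration, not necessarily effective, of $REC^{\mathcal{O}}$. Its first $2^{g-2}$ languages, combined with all advice words of length at most $f$, give fewer than $2^{m-1}$ characteristic words at length $n$. Call the prefixes of length $m$ of these words occupied.

Let $2^{r}$ be the largest power of two not exceeding $\min(b/4,2^{m})$. Some $v\in\Sigma^{m-r}$ has at least half of its $2^{r}$ extensions unoccupied. Let $z\in\Sigma^{2^{r}}$ mark the unoccupied ones. The advice $\langle z,v\rangle$ has length at most $b/2+1+m\le a$.

The property contains a word of length $2^{n}$ iff the word begins with $v$ and its next $r$ bits give a position marked in $z$. This is decidable in linear time. For small $n$ we let the property be empty. For large $n$ its density is at least $2^{r-1-m}\ge\min(b/2^{m+4},1/2)\ge\delta$. It is useful because each language of the enumeration is taken into account for all large $n$.
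\end{proof}

\subsubsection{Properties That Do Not Exist.}

In the next theorem only the oracle queries of the property are limited, and its advice may depend on the whole oracle. Probabilistic and quantum machines need to have bounded error only with the correct advice. Quantum machines are uniform circuit families over a fixed finite gate set, with classical advice.

\begin{thm}
\label{thm:nonexist}Fix integer functions $f(n)\ge0$, $a(n)\ge\max(1,\log n)$ and $T(n)\ge1$. With probability $1$, a random oracle $\mathcal{O}$ satisfies the following. Let $\Xi$ be a property decided by a deterministic or probabilistic machine with advice $a(n)$ and $O(T(n))$ queries to $\mathcal{O}$. If $\Xi$ is useful against $DTISP^{\mathcal{O}}(u,\log u)/f$, then its density is
\[
o\left(\frac{a(n)}{2^{f(n)}}+\left(\frac{a(n)T(n)}{2^{f(n)}}\right)^{2}\right).
\]
For quantum machines the same holds with $T(n)^{2}$ in place of $T(n)$ in this bound.
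\end{thm}

\begin{proof}
Let $K=T$ in the classical case and $K=T^{2}$ in the quantum case. Put $\theta=a/2^{f}+(aK/2^{f})^{2}$.

Fix a machine $Q$, positive integers $k$ and $c$, and a length $n$. Make $Q$ reject whenever it would use more than $kT(n)$ queries. Fix all bits of $\mathcal{O}$ outside the list $G^{c,n}$. On inputs in $\Sigma^{2^{n}}$, the machine $Q$ is now a test for this list with $a(n)$ bits of advice. Each oracle bit belongs to at most one row, so the members of this test have cost $4k^{2}K(n)$. By Proposition \ref{prop:general} with $M=2^{f(n)+c}$, it achieves density $2^{28}k^{4}2^{-c}\theta(n)$ with probability at most $2^{-2a(n)}\le n^{-2}$.

The same bound holds after averaging over the fixed bits. By the Borel-Cantelli lemma, almost surely this event occurs for only finitely many $n$. There are countably many triples $(Q,k,c)$, so almost surely this is true of all of them. Fix such an oracle.

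Let $\Xi$ be a useful property, decided by $Q$ with at most $kT(n)$ queries, and let $c$ be arbitrary. By Lemma \ref{lem:connection}, for all large $n$ the machine $Q$ with its correct advice is sound on $G^{c,n}$. So the density of $\Xi$ is below $2^{28}k^{4}2^{-c}\theta(n)$ for all large $n$. Since $c$ is arbitrary, the density is $o(\theta)$.
\end{proof}

The two theorems meet when the quadratic term is dominated by the linear one.

\begin{thm}
\label{thm:threshold}Let $f(n)\ge n$, $2^{n}-f(n)\to\infty$ and $a(n)\ge2f(n)$. Let $t(u)\ge u$ be non-decreasing, put $T(n)=t(2a(n)+2^{n}+1)$, and assume $a(n)T(n)^{2}=O(2^{f(n)})$. With probability $1$ over the oracle $\mathcal{O}$, the following are equivalent for every $\delta:\mathbb{N}\to[0,1]$:
\begin{enumerate}
\item some property is $DTIME^{\mathcal{O}}(t(u))/a$-natural for partial density $\delta$ and useful against $DTISP^{\mathcal{O}}(u,\log u)/f$;
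\item some property is $DTIME(u)/a$-natural for partial density $\delta$ and useful against $REC^{\mathcal{O}}/f$;
\item $\liminf_{n}\delta(n)2^{f(n)}/a(n)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly 2 implies 1.

Assume 1. The machine makes $O(T(n))$ queries, and $(aT/2^{f})^{2}=O(a/2^{f})$. By Theorem \ref{thm:nonexist} the set it decides has density $o(a/2^{f})$. This density is at least $\delta(n)$ infinitely often, which gives 3.

Assume 3, and choose an infinite set of lengths along which $\delta2^{f}/a\to0$. Since $a=O(2^{f})$, we may assume $\delta\le1/2$ on this set. Replace $\delta$ by $0$ at all other lengths. As $a-f\ge a/2$, Theorem \ref{thm:exist} applies and gives 2.
\end{proof}

For instance, take $f(n)=n^{2}$ and $a(n)=2^{n}$ for large $n$. Relative to a random oracle, a useful property can have any density $o(2^{n-n^{2}})$ and no more. This is so whether it runs in linear time, in polynomial time, or in time $2^{n^{2}/3}$.

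\section{Conclusion}

On a random list, advice and queries multiply for certifying that a word is present. They also multiply for certifying that a word is absent, if the queries may be guessed. For a deterministic or probabilistic certificate of absence, advice alone determines the order of the density, up to $\sqrt{M/A}$ queries. In that range, and under the hypotheses of Theorem \ref{thm:threshold}, the advice threshold for natural properties is $\delta2^{f}$.

We have not determined the exact point at which queries begin to help. For classical tests it lies between $\sqrt{M/A}$ and $(M/A)\log^{O(1)}M$, by Propositions \ref{prop:general} and \ref{prop:examples}. In particular we do not know whether the term $(AT/M)^{2}$ is needed when $AT=o(M)$. The argument also leaves open the case of quantum advice, since it takes a union bound over the advice words.

\end{document}
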